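\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{makecell}
\usepackage{pifont}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Dc}{D_{\mathrm{client}}}
\newcommand{\Dg}{D_{\mathrm{global}}}

\begin{document}

\title{A Short Potential-Function Proof of the Sense4FL Convergence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vehicle selection in federated learning (FL) is often guided by an upper bound on the training loss. For the Sense4FL framework, Ma \textit{et al.} stated such a bound in terms of client and global earth mover's distances (EMDs). Their argument follows the reciprocal of the optimality gap through every gradient step and every aggregation. In this paper, we give a shorter, self-contained proof with the same constants. It telescopes a single potential whose gradient is the gradient descent map, and it dispenses with one of the four original conditions. The proof covers deterministic aggregation weights with any number of local steps and, in expectation, random trajectories with at least two local steps. A one-dimensional example shows that these qualifications are necessary: with random trajectories, the original bound can fail on individual runs, and with one local step it can fail in expectation.
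\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning (FL)~\cite{mcmahan} lets a fleet of vehicles train a shared perception model without uploading sensor data. What a vehicle contributes depends on the streets it drives through, which the server can only predict. The Sense4FL framework of Ma \textit{et al.}~\cite{ma} models this dependence. Its main result~\cite[Theorem~1]{ma} bounds the final training loss through two earth mover's distances (EMDs) between label distributions, and their weighted sum then serves as the objective for selecting vehicles.

The argument in~\cite{ma} follows Wang \textit{et al.}~\cite{wang} and compares each round with a run of centralized gradient descent. After bounding the divergence between the two, it uses results from~\cite{bubeck} to show that the centralized run never moves away from the optimum. It then bounds the gradient from below, derives a quadratic recursion for the optimality gap, and passes to reciprocals. The reciprocals must be corrected at every round boundary and again at the final model.

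However, two steps of that argument are not justified. The distance constant $\phi$ is defined after the first step of each round, but it is also used before that step. Moreover, the random aggregation weights are replaced by their means inside a norm and a reciprocal, where Jensen's inequality points the wrong way.

In this paper, we take a different route. We work with
\[
P(\bx)=\tfrac12\|\bx-\bw^\star\|^2-\eta\big(\F(\bx)-\F(\bw^\star)\big),
\]
where $\F$ is the loss, $\bw^\star$ is a minimizer, and $\eta$ is the learning rate. With the origin at $\bw^\star$, \textit{the gradient of $P$ at a point is the next gradient descent iterate}. Hence a centralized step lowers $P$ in proportion to the gap, while an aggregation error raises $P$ in proportion to the norm of the next iterate, which is exactly what $\phi$ controls. Both estimates can be summed and averaged directly. Our contributions are as follows.

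\begin{itemize}
\item First, we prove the bound with its original constants by one telescoping sum. The proof has no recursion for reciprocals, quotes no outside lemma, and needs no lower bound on the final gap.
\item Second, the same proof avoids both unjustified steps. In particular, it establishes the expected-loss bound for random trajectories with $T\geq2$ local steps, which includes the choice $T=2$ made in the experiments of~\cite{ma}.
\item Finally, we show that the two readings of the original statement that our theorem leaves out are false.
\end{itemize}

Section~\ref{sec:work} reviews earlier analyses, and Section~\ref{sec:framework} recalls the model. Section~\ref{sec:convergence} states the bound, Section~\ref{sec:limits} gives the counterexample, and Section~\ref{sec:conclusion} concludes. The complete proof is in the Appendix.

\section{Related Work}
\label{sec:work}
The bound studied here has two main antecedents. Wang \textit{et al.} in~\cite[Lemma~2]{wang} obtained a bound of the same form for fixed weights, using a centralized run that restarts in every round. Their distance constant is measured before the first step, which gives a weaker conclusion. Zhao \textit{et al.} in~\cite[Proposition~3.1]{zhao} bounded the divergence between federated and centralized models by the clients' EMDs. Ma \textit{et al.}~\cite{ma} combined these analyses and included a global EMD term. We keep the restarted run and the divergence recursion of~\cite{zhao,ma}. As in~\cite[Theorem~1]{wang}, we also average that recursion over the clients at every step.

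Another line of work telescopes distances to the optimum; Bansal and Gupta~\cite{bansal} survey such potential arguments. Schmidt \textit{et al.} in~\cite[Proposition~1]{schmidt} treated gradient methods with errors in this way, and Khaled \textit{et al.}~\cite{khaled} treated local gradient descent with convex client losses and $\eta\leq1/(4\beta T)$. Berahas \textit{et al.} in~\cite[Section~3.9]{berahas} compared the telescoping and descent analyses of inexact gradients. The bounds just cited concern averaged iterates or averaged gaps. The function $P$ is itself familiar from convex analysis, where Moreau~\cite{moreau} and Bauschke and Combettes~\cite[Theorem~2.1]{bauschke} used the convexity of a quadratic minus $\F$ to characterize smooth convex functions. Our one-step inequality~\eqref{eq:step} is also classical.

What we add is the use of $P$ across aggregations, a joint estimate for the mean norm and the norm of the mean of the aggregation error, and a short passage to the last iterate. We know of no earlier proof of the Sense4FL bound that avoids the reciprocal argument. Table~\ref{tab:comparison} compares the proofs.

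\begin{table}[!t]
\centering
\caption{Proofs of bounds of the form~\eqref{eq:main}.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{1.3mm}
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Ref.} & \makecell{\textbf{Telescoped}\\\textbf{Quantity}} & \makecell{\textbf{No Final-Gap}\\\textbf{Condition}} & \makecell{\textbf{$\phi$ After}\\\textbf{First Step}} & \makecell{\textbf{Random}\\\textbf{Weights}}\\ \hline
\cite{wang} & $1/\text{gap}$ & \ding{55} & \ding{55} & \ding{55}\\ \hline
\cite{ma} & $1/\text{gap}$ & \ding{55} & claimed & claimed\\ \hline
Ours & $P$ & \ding{52} & \ding{52} & \ding{52} ($T\geq2$)\\ \hline
\end{tabular}
\end{table}

\section{The Sense4FL Framework}
\label{sec:framework}
In this section, we recall the parts of the model in~\cite{ma} on which the bound depends.

\subsection{System Model}
A region consists of street blocks $b$ with weights $l_b\geq0$ that sum to one. Block $b$ has a distribution $p_b$ over $C$ object classes, and the regional distribution is $p\triangleq\sum_b l_bp_b$. Let $f_i(\bw)$ be the expected loss of the model $\bw$ on class $i$.\footnote{As in Assumption~4 and the proof in~\cite{ma}, the expected loss on a class is the same in every block, and local updates use its exact gradient.} We define
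\begin{equation}
\F(\bw)\triangleq\sum_{i=1}^Cp^if_i(\bw),\qquad
G_q(\bw)\triangleq\sum_{i=1}^Cq^i\nabla f_i(\bw)
\end{equation}
for $q\in\mathbb{R}^C$. Thus $G_q$ is linear in $q$, and $G_p=\nabla\F$. The global loss $\F$ has a minimizer $\bw^\star$.

In round $k\in\{1,\dots,K\}$, the index $j=(v,m)$ ranges over the selected vehicles $v$ and their finitely many possible trajectories $m$. The data collected by $v$ along $m$ have label distribution $p_j^{(k)}$. The selection and data collection decisions are arbitrary but fixed.

\subsection{The Federated Learning Procedure}
\subsubsection{Local and centralized updates}
The initial model $\bw_0$ is fixed. Round $k$ starts from $\by_{j,0}^{(k)}=\bx_{k,0}=\bw_{k-1}$ and performs, for $0\leq t<T$ and $\eta>0$,
\begin{align}
\by_{j,t+1}^{(k)}&=\by_{j,t}^{(k)}-\eta\,G_{p_j^{(k)}}\big(\by_{j,t}^{(k)}\big),\label{eq:local}\\
\bx_{k,t+1}&=\bx_{k,t}-\eta\nabla\F(\bx_{k,t}).\label{eq:central}
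\end{align}
The centralized run~\eqref{eq:central} is used only in the analysis. In~\cite{ma}, $\bx_{k,t}$ and $\bw_k$ are written $\bw_{\mathrm c}^{(k),t}$ and $\bw_{\mathrm f}^{(k),T}$.

\subsubsection{Model aggregation}
The server forms
\begin{equation}
\bw_k=\sum_j\pi_j^{(k)}\by_{j,T}^{(k)},\qquad
\pi_{v,m}^{(k)}=\frac{\rho_v^{(k)}}{\sum_{v'}\rho_{v'}^{(k)}}\,\xi_{v,m}^{(k)}.
\end{equation}
Here $\rho_v^{(k)}$ is the weight of vehicle $v$, and $\xi_{v,m}^{(k)}$ indicates that the model received from $v$ was trained on trajectory $m$. If that trajectory has probability $q_{v,m}^{(k)}$ and reception probability $q_{v,m}^{(k),\mathrm{rcv}}$, the mean of this indicator is\footnote{The aggregation rule in~\cite[Eq.~(7)]{ma} is defined only when the upload of each selected vehicle succeeds, so probabilities are conditional on this event.}
\begin{equation}
\overline{\xi_{v,m}^{(k)}}=\frac{q_{v,m}^{(k)}q_{v,m}^{(k),\mathrm{rcv}}}{\sum_{m'}q_{v,m'}^{(k)}q_{v,m'}^{(k),\mathrm{rcv}}}.
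\end{equation}
Let $\E_k$ denote expectation given the rounds before $k$. We use only that $\pi^{(k)}$ is a probability vector with finitely many possible values and a nonrandom mean $\bar\pi^{(k)}=\E_k\pi^{(k)}$. The weights are called \textit{deterministic} if $\pi^{(k)}=\bar\pi^{(k)}$ for all $k$.

\section{Convergence Analysis of Sense4FL}
\label{sec:convergence}
In this section, we state the bound under the four assumptions of~\cite{ma}.

\textbf{Assumption 1.} The loss $\F$ is convex.

\textbf{Assumption 2.} For all $\bx$ and $\by$, we have $\F(\by)\leq\F(\bx)+\langle\nabla\F(\bx),\by-\bx\rangle+\frac\beta2\|\by-\bx\|^2$.

\textbf{Assumption 3.} The loss $\F$ has Lipschitz constant $L$.

\textbf{Assumption 4.} Each $\nabla f_i$ has Lipschitz constant $\lambda_i$.

Put $\theta\triangleq1+\eta\max_i\lambda_i$ and $\delta\triangleq\sum_{n=1}^{T-1}\theta^n$. The client EMD, the global EMD, and their weighted sum are
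\begin{equation}\label{eq:omega}
\begin{aligned}
\Dc^{(k)}&\triangleq\sum\nolimits_j\bar\pi_j^{(k)}\big\|p_j^{(k)}-p\big\|_1,\\
\Dg^{(k)}&\triangleq\Big\|\sum\nolimits_j\bar\pi_j^{(k)}p_j^{(k)}-p\Big\|_1,\\
\Omega^{(k)}&\triangleq\delta\Dc^{(k)}+\Dg^{(k)}.
\end{aligned}
\end{equation}
The remaining constants are $\phi\triangleq R^{-2}$ and
\begin{equation}
R\triangleq\max_k\|\bx_{k,1}-\bw^\star\|,\quad
U\triangleq\max_{k,t,i}\|\nabla f_i(\bx_{k,t})\|.
\end{equation}
Since~\cite{ma} treats $\phi$ and $U$ as constants, these maxima also run over the outcomes when the weights are random.

\begin{theorem}\label{thm:main}
Let Assumptions 1--4 hold, and suppose that the weights are deterministic or that $T\geq2$. If, for some $\epsilon>0$,\\
1) $\eta\leq\frac1\beta$,\\
2) $\eta<\frac2\beta\Big(1-\frac{LU\sum_{k=1}^K\Omega^{(k)}}{KT\phi\epsilon^2}\Big)$,\\
3) $\E\F(\bx_{k,T})-\F(\bw^\star)\geq\epsilon$ for all $k$,\\
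then
\begin{equation}\label{eq:main}
\begin{aligned}
&\E\F(\bw_K)-\F(\bw^\star)\\
&\quad\leq\frac{1}{\eta\big(\phi KT(1-\frac{\beta\eta}{2})-\frac{L}{\epsilon^2}U\sum_{k=1}^K\Omega^{(k)}\big)}.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

Three observations relate this statement to the original one.

\textbf{Observation 1.} The theorem in~\cite{ma} is printed without an expectation, while its proof ends with one. For deterministic weights, \eqref{eq:main} is the printed inequality. For random weights, it is the inequality with which that proof ends. Condition~3 is needed only in expectation, and the fourth condition of~\cite{ma}, $\F(\bw_K)-\F(\bw^\star)\geq\epsilon$, is not needed.

\textbf{Observation 2.} Any single run can be regarded as a process with deterministic weights. The theorem therefore holds on every run, for every $T\geq1$ and without expectations, if $\Omega^{(k)}$, $\phi$, and $U$ are computed from that run and its realized weights.

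\textbf{Observation 3.} For random weights and $T=1$, the theorem holds with $\Omega^{(k)}$ replaced by $\frac12(\Dc^{(k)}+\Dg^{(k)})$. Indeed, the proof uses the definition of $\Omega^{(k)}$ only in Lemma~\ref{lem:error}, and adding \eqref{eq:norm} to \eqref{eq:mean} proves that lemma with this replacement.

\section{Limits of the Convergence Bound}
\label{sec:limits}
In this section, we show that for random weights neither the restriction $T\geq2$ nor the expectation can be removed.

\begin{theorem}\label{thm:limits}
There are instances with random trajectories that satisfy Assumptions 1--4 and, on every run, all four conditions of~\cite[Theorem~1]{ma}, such that\\
a) $T=1$ and \eqref{eq:main} fails;\\
b) $T\geq1$ is any prescribed integer, and $\F(\bw_K)-\F(\bw^\star)$ exceeds the right side of \eqref{eq:main} with positive probability.
\end{theorem}

\begin{proof}
On the real line, let $\F(w)=w^2/2$ for $|w|\leq1$ and $\F(w)=|w|-1/2$ otherwise. Take $f_1(w)=\F(w)-w$, $f_2(w)=\F(w)+w$, and three equally weighted blocks with distributions $(1,0)$, $(0,1)$, and $(\frac12,\frac12)$. The assumptions hold with $\beta=L=\lambda_i=1$. Let $\eta=1/2$, $w_0=1/3$, and $K=6$. A single vehicle visits one block per round, independently across rounds, and its uploads always succeed.

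On $[-1,1]$, a local step in the three blocks sends $w$ to $(w+1)/2$, $(w-1)/2$, and $w/2$, respectively. The last map is also the centralized step. All iterates stay in $[-1,1]$, so $U\leq2$ and $\phi\geq4$. No iterate is a dyadic rational, so none equals $w^\star=0$. As there are finitely many runs, Conditions~3 and~4 hold on all of them with some $\epsilon>0$ independent of the trajectory probabilities. The denominator in \eqref{eq:main} is at least $9-\epsilon^{-2}\sum_k\Omega^{(k)}$, and Condition~2 holds whenever this number is positive.

For a), choose each of the first two blocks with probability $1/2$. Then $\Omega^{(k)}=0$ and the bound is at most $1/9$, whereas $\E\F(w_K)=(\E w_{K-1}^2+1)/8\geq1/8$.

For b), choose the first block with probability $q>0$ and the third otherwise. Then $\Omega^{(k)}=(1+\delta)q$, so the bound lies in $(0,1/8)$ for small $q$. With probability $q^6$, the first block is always chosen, which gives $w_K\geq2/3$ and $\F(w_K)\geq2/9$.
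\end{proof}

\section{Conclusion}
\label{sec:conclusion}
In this paper, we have derived the Sense4FL convergence bound from one estimate of the aggregation error and one telescoping sum. The potential accounts for both the distance constant $\phi$ and the factor $1-\beta\eta/2$. For convex losses and at least two local steps, the result confirms that the EMD objective of Ma \textit{et al.} controls the expected training loss under uncertain trajectories. With one local step, the global EMD alone does not suffice, and averaging it with the client EMD restores the bound.

\appendix[Proof of Theorem~\ref{thm:main}]
After a translation and a constant shift of the losses, we may assume that $\bw^\star=\mathbf0$ and $\F(\mathbf0)=0$. We first bound the aggregation error $\be_k\triangleq\bw_k-\bx_{k,T}$.

\begin{lemma}\label{lem:error}
If the weights are deterministic or $T\geq2$, then $\E_k\|\be_k\|+\|\E_k\be_k\|\leq2\eta U\Omega^{(k)}$.
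\end{lemma}

\begin{proof}
Condition on the earlier rounds, so that only the weights are random, and omit $k$. Put $d_j=\|p_j-p\|_1$ and $D=\Dc-\Dg\geq0$. The differences $\bu_{j,t}=\by_{j,t}-\bx_t$ satisfy $\bu_{j,0}=\mathbf0$, $\be=\sum_j\pi_j\bu_{j,T}$, and
\begin{equation}\label{eq:drift}
\begin{aligned}
\bu_{j,t+1}-\bu_{j,t}={}&\eta\big[G_{p_j}(\bx_t)-G_{p_j}(\by_{j,t})\big]\\
&+\eta\,G_{p-p_j}(\bx_t).
\end{aligned}
\end{equation}
The two terms on the right have norms at most $(\theta-1)\|\bu_{j,t}\|$ and $\eta Ud_j$. By induction, $\|\bu_{j,t}\|\leq\eta Ud_j\sum_{n=0}^{t-1}\theta^n$, and hence
\begin{equation}\label{eq:norm}
\E\|\be\|\leq\eta U(1+\delta)\Dc=\eta U(\Omega+D).
\end{equation}
The same estimate bounds the first term in \eqref{eq:drift} by $\eta Ud_j(\theta^t-1)$. By linearity, the $\bar\pi$-average of the second term has norm at most $\eta U\Dg$. Averaging \eqref{eq:drift} and summing over $0\leq t<T$ therefore gives
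\begin{equation}\label{eq:mean}
\begin{aligned}
\|\E\be\|&\leq\eta U\big[(1+\delta-T)\Dc+T\Dg\big]\\
&=\eta U\big(\Omega-(T-1)D\big).
\end{aligned}
\end{equation}
If $T\geq2$, add \eqref{eq:norm} and \eqref{eq:mean}. For deterministic weights, $\E\|\be\|=\|\E\be\|$ and \eqref{eq:mean} suffices.
\end{proof}

Next, write $\bx^+\triangleq\bx-\eta\nabla\F(\bx)$ and $\kappa\triangleq1-\beta\eta\in[0,1]$. Assumption~2 with $\by=\bx^+$ gives $\F(\bx^+)\leq\F(\bx)$. The potential $P(\bx)=\frac12\|\bx\|^2-\eta\F(\bx)$ has gradient $\bx^+$.

\begin{lemma}\label{lem:potential}
We have $P\geq0$ and, for all $\bx$ and $\by$,
\begin{gather}
P(\bx^+)+\eta\F(\bx^+)=\tfrac12\|\bx^+\|^2\leq P(\bx),\label{eq:step}\\
(2-\beta\eta)\big(P(\by)-P(\bx)\big)\leq\langle\by^++\kappa\bx^+,\by-\bx\rangle.\label{eq:jump}
\end{gather}
\end{lemma}

\begin{proof}
In terms of $P$, Assumptions~1 and~2 read
\[
\tfrac\kappa2\|\by-\bx\|^2\leq P(\by)-P(\bx)-\langle\bx^+,\by-\bx\rangle\leq\tfrac12\|\by-\bx\|^2.
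\]
The left inequality at $\bx=\mathbf0$ gives $P\geq0$. The right one at $\by=\bx-\bx^+$ then gives \eqref{eq:step}. For \eqref{eq:jump}, exchange $\bx$ and $\by$ in the left inequality and add $\kappa$ times the right one.
\end{proof}

We now sum these estimates. Define
\[
A\triangleq\eta\phi KT\big(1-\tfrac{\beta\eta}2\big),\quad
h_k\triangleq\eta LU\Omega^{(k)},\quad
H\triangleq\sum_{k=1}^Kh_k,
\]
and let $\Delta\triangleq\E\F(\bw_K)$ and $\gamma\triangleq\min_k\E\F(\bx_{k,T})$. Condition~2 says that $A>H/\epsilon^2$, and the claim is $\Delta\leq1/(A-H/\epsilon^2)$.

By \eqref{eq:step} and $\F\geq0$, a centralized step does not increase the norm. Thus $\bx_{k,T}$ and $\bx_{k,T}^+$ have norm at most $R$, so $\F(\bx_{k,T})\leq LR$ and $\epsilon\leq\gamma\leq LR$. Start from $P(\bx_{1,1})+\eta\F(\bx_{1,1})\leq R^2/2$, add \eqref{eq:step} for every later centralized step, and drop $P(\bx_{K,T})\geq0$. This yields
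\begin{equation}\label{eq:sum}
\eta\sum_{k=1}^K\sum_{t=1}^T\F(\bx_{k,t})\leq\frac{R^2}2+\sum_{k=1}^{K-1}\big[P(\bw_k)-P(\bx_{k,T})\big].
\end{equation}
For $k<K$, the point $\bw_k^+=\bx_{k+1,1}$ has norm at most $R$, and $\bx_{k,T}^+$ is determined by the rounds before $k$. Hence \eqref{eq:jump} and Lemma~\ref{lem:error} give
\[
\begin{aligned}
&(2-\beta\eta)\,\E_k\big[P(\bw_k)-P(\bx_{k,T})\big]\\
&\qquad\leq R\big(\E_k\|\be_k\|+\|\E_k\be_k\|\big)\leq2Rh_k/L.
\end{aligned}
\]
Each $\F(\bx_{k,t})$ has mean at least $\gamma$. Taking expectations in \eqref{eq:sum} and multiplying by $(1-\beta\eta/2)/R^2$, we obtain
\begin{equation}\label{eq:best}
A\gamma\leq\frac12+\frac{H-h_K}{LR}.
\end{equation}

It remains to pass from the best round to the final model. Centralized steps do not increase $\F$, and aggregation $k$ increases its mean by at most $L\,\E\|\be_k\|\leq2h_k$. Starting from the best round and from the last round, respectively, we find
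\begin{equation}\label{eq:last}
\Delta\leq\gamma+2H,\qquad\Delta\leq LR+2h_K.
\end{equation}
Let $\mu=\gamma/(LR)\in(0,1]$ and $s=(1-\mu)H+\mu h_K\geq0$. Average the two bounds in \eqref{eq:last} with weights $1-\mu$ and $\mu$, and multiply \eqref{eq:best} by $\gamma$, to get
\[
\Delta\leq2(\gamma+s),\qquad A\gamma^2-H\leq\gamma/2-s.
\]
Both left sides are nonnegative, the second by Condition~2 and $\gamma\geq\epsilon$. Their product therefore satisfies
\[
\Delta\,(A\gamma^2-H)\leq(\gamma+s)(\gamma-2s)\leq\gamma^2.
\]
Thus $\Delta\leq1/(A-H/\gamma^2)\leq1/(A-H/\epsilon^2)$, which is \eqref{eq:main}.\hfill$\square$

\end{document}
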